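# Constant Regret Is Feasible for Linearly Realizable MDPs with Near-Minimal Revisiting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) when the optimal Q-function is linear in $d$ known features, the sub-optimality gap is at least $\Delta$, and the learner may revisit states seen earlier in the same episode. For horizon $H$, Li et al. (2021) obtained expected regret $\widetilde O(d^2H^7/\Delta^2)$ with $\widetilde O(d^2H^5/\Delta^2)$ revisits.

This paper improves both bounds and shows that the new ones are optimal up to logarithmic factors. Our algorithm has regret $\widetilde O(dH^2)$ and makes $\widetilde O(d^2H^3/\Delta^2)$ revisits, and neither quantity grows with the number $N$ of episodes. Conversely, if the revisit budget is smaller by a polylogarithmic factor, then every learner suffers regret $\Omega(NH)$, unless $NdH^2/\Delta$ is exponential in $\min\{d,H\}$. Regret $\Omega(dH^2)$ is unavoidable even with $N$ revisits. It follows that the sample complexity of reaching average regret $\varepsilon$ in this protocol is $\widetilde\Theta(dH^3/\varepsilon+d^2H^4/\Delta^2)$. The algorithm also remains sample-efficient when the gap is replaced by a margin condition.

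## 1 Introduction

When the state and action spaces are huge, RL can be sample-efficient only by exploiting structure. One of the weakest structural hypotheses is that the optimal Q-function $Q^\star$ is a linear combination of $d$ known features. Whether this hypothesis helps depends on how the learner may collect data.

### 1.1 Linearly realizable $Q^\star$ and state revisiting

Three results frame the problem.

- *Without a gap.* Even with a generative model, $\exp(\Omega(\min\{d,H\}))$ samples may be needed (Weisz et al., 2021).
- *With a gap.* A generative model makes polynomially many samples sufficient (Du et al., 2020a). In standard online RL the exponential lower bound persists (Wang et al., 2021).
- *With a gap and state revisiting.* Li et al. (2021) showed that online RL becomes tractable once the learner may return to states of the current episode. Their algorithm, LinQ-LSVI-UCB, uses $\widetilde O(d^2H^5/\Delta^2)$ such revisits.

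Thus zero revisits are too few and polynomially many are enough. These results do not say how many are required, or how small the regret can be once they are available.

### 1.2 Our contributions

We answer both questions up to logarithmic factors, in the model of Li et al. (2021). The table omits these factors.

| Quantity | Li et al. (2021) | Our upper bound | Our lower bound |
|---|---|---|---|
| Regret over $N$ episodes | $\min\{dH^3\sqrt N,\ d^2H^7/\Delta^2\}$ | $dH^2$ | $dH^2$, given at most $N$ revisits |
| Total revisits | $d^2H^5/\Delta^2$ | $d^2H^3/\Delta^2$ | $d^2H^3/\Delta^2$ |
| Samples for average regret $\varepsilon$ | $d^2H^7/\varepsilon^2+d^2H^6/\Delta^2$ | $dH^3/\varepsilon+d^2H^4/\Delta^2$ | $dH^3/\varepsilon+d^2H^4/\Delta^2$ |
| Regret over paths | $d^2H^7/\Delta^2$ | $d^2H^4/\Delta^2$ | $d^2H^4/\Delta^2$ |

- *Constant regret with finitely many revisits* (Theorem 1). The regret depends on the gap only through a logarithm. The bound on the number of revisits holds deterministically over an infinite run.
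- *Matching lower bounds* (Theorems 2 and 3). Below the threshold $d^2H^3/\Delta^2$, the learner's policies are sub-optimal by $\Omega(H)$, however small $\Delta$ is.
- *A weaker assumption* (Theorem 1(c)). States with arbitrarily small gaps are allowed, provided that transitions rarely lead to them.

## 2 Model and assumptions

We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. Logarithms are natural.

### 2.1 Basics of Markov decision processes

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, transition kernels $P_h$, and deterministic rewards $r_h(s,a)\in[0,1]$. A policy $\pi$ consists of maps $\pi_h:\mathcal S\to\mathcal A$. Its value function and Q-function at step $h$ are $V_h^\pi$ and $Q_h^\pi$. Their maxima over $\pi$ are $V_h^\star$ and $Q_h^\star$. All values vanish at step $H+1$.

### 2.2 Key assumptions

**Assumption 1 (linear $Q^\star$).** There are known maps $\varphi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown vectors $\theta_h^\star$ such that, for all $(s,a,h)$,
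$$Q_h^\star(s,a)=\langle\varphi_h(s,a),\theta_h^\star\rangle,\qquad \|\varphi_h(s,a)\|_2\le1,\qquad \|\theta_h^\star\|_2\le2H\sqrt d.$$

**Sub-optimality gap.** Let $\Delta_h(s)$ be the smallest positive value of $V_h^\star(s)-Q_h^\star(s,a)$, or $\infty$ if all actions are optimal. Set $\Delta_{\mathsf{gap}}=\min_{s,h}\Delta_h(s)$. The class $\mathfrak M(d,H,\Delta)$ consists of the MDPs that satisfy Assumption 1 and have $\Delta_{\mathsf{gap}}\ge\Delta$.

**A relaxation of the gap.** Fix $\eta>0$. Call action $a$ *$\eta$-good* at $(s,h)$ if $V_h^\star(s)-Q_h^\star(s,a)<\eta$. The worst values attainable with $\eta$-good actions are defined by $\underline V_{H+1}=0$ and
$$\underline Q_h(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot\mid s,a)}\underline V_{h+1}(s'),\qquad \underline V_h(s)=\min_{a\ \eta\text{-good}}\underline Q_h(s,a).$$
Let
$$\omega(\eta)=\max_{s,a,h}\big\{Q_h^\star(s,a)-\underline Q_h(s,a)\big\}.$$
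We always have $V_h^\star-\underline V_h\le\eta+\omega(\eta)$. If $\eta\le\Delta_{\mathsf{gap}}$, then every $\eta$-good action is optimal, so $\underline V=V^\star$ and $\omega(\eta)=0$.

### 2.3 RL under sampling with state revisiting

We use the protocol of Li et al. (2021). In episode $n$, nature picks an initial state $s_1^{(n)}$, possibly depending on the past. The learner samples a trajectory from it up to step $H$. It may then repeatedly *revisit*: it returns to a state seen at some step $h$ of this episode and samples a new trajectory from there up to step $H$.

Each trajectory is called a *path*. A path started at step $h$ costs $H-h$ samples. If $N$ episodes contain $K$ paths, then there are $K-N$ revisits, and the sample size $T$ is at most $HK$.

By the end of episode $n$ the learner announces a policy $\pi^{(n)}$. Performance is measured by
$$\mathsf{Regret}(N)=\sum_{n=1}^N\Big(V_1^\star(s_1^{(n)})-V_1^{\pi^{(n)}}(s_1^{(n)})\Big).$$
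Li et al. also consider $\mathsf{Regret}_{\mathsf{path}}(K)$. It has one such term for each path, evaluated for the policy used on that path and the initial state of its episode.

## 3 Algorithm and main results

### 3.1 Algorithm

The inputs are a tolerance $\eta\in(0,H]$ and a failure probability $\delta\in(0,1)$. Set
$$\iota=\log\frac{16dH^2}{\eta\delta},\qquad \tau=\frac{\eta}{16H\sqrt{d\iota}}.$$
For each step $h$ we keep a list $\mathcal D_h$ of feature–return pairs, initially empty. It determines
$$\Lambda_h=I+\sum_{(x,Y)\in\mathcal D_h}xx^\top,\qquad \theta_h=\Lambda_h^{-1}\sum_{(x,Y)\in\mathcal D_h}xY,\qquad W_h(s)=\max_a\|\varphi_h(s,a)\|^2_{\Lambda_h^{-1}}.$$
State $s$ is *covered* at step $h$ if $W_h(s)\le\tau^2$. The *greedy* action maximizes $\langle\varphi_h(s,a),\theta_h\rangle$. The *most uncertain* action attains the maximum in $W_h(s)$. Ties are broken by a fixed rule. The *current policy* takes the greedy action at covered states and the most uncertain action elsewhere.

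**Algorithm 1.** In episode $n$, announce the current policy as $\pi^{(n)}$ and call $\mathtt{Rollout}(1,s_1^{(n)})$. The procedure $\mathtt{Rollout}(h,s)$ is as follows.

1. If $h=H+1$, return $0$.
2. If $W_h(s)>\tau^2$, raise an *alarm*, and repeat the following *probe* until $W_h(s)\le\tau^2/2$:
   - take the most uncertain action $a$ and observe $s'\sim P_h(\cdot\mid s,a)$;
   - set $Y=r_h(s,a)+\mathtt{Rollout}(h+1,s')$;
   - append $(\varphi_h(s,a),Y)$ to $\mathcal D_h$, and revisit $s$ at step $h$.
3. Take the greedy action $a$, observe $s'\sim P_h(\cdot\mid s,a)$, and return $r_h(s,a)+\mathtt{Rollout}(h+1,s')$.

Whenever a call returns, the current path has just been completed. The algorithm therefore obeys the protocol and makes exactly one revisit per probe. The lists change only between paths, so the first path of episode $n$ follows $\pi^{(n)}$.

There are two main differences from LinQ-LSVI-UCB.

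- *Monte Carlo targets.* The target $Y$ is the return of a trajectory that, after its first action, acts greedily at covered states only. When $\eta\le\Delta_{\mathsf{gap}}$, these actions are optimal with high probability. Estimation errors then do not accumulate across steps, which saves a factor $H^2$ in revisits.
- *Two thresholds.* An alarm starts at $\tau^2$ but ends only at $\tau^2/2$. Every alarm therefore doubles $\det\Lambda_h$, and only $O(dH\iota)$ episodes can contain one.

### 3.2 Theoretical guarantees

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following properties for any choice of initial states.*

*(a) On every run and for every $N$,*
$$K-N\le\frac{2^{13}d^2H^3\iota^2}{\eta^2}.$$

*(b) If $\eta\le\Delta_{\mathsf{gap}}$, then with probability at least $1-\delta$,*
$$\mathsf{Regret}(N)\le26\,dH^2\iota\qquad\text{for all }N\ge1.$$

*(c) If $\omega(\eta)\le\eta/(24\sqrt{d\iota})$, then with probability at least $1-\delta$,*
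$$\mathsf{Regret}(N)\le26\,dH^2\iota+2\eta N\qquad\text{for all }N\ge1.$$

For the lower bounds, an *$(N,R)$-learner* is a possibly randomized algorithm that runs at most $N$ episodes and makes at most $R$ revisits. It announces between one and $N+R$ policies, at times of its choice. It may know the features, the rewards and $\Delta$. Write
$$\iota_N=\log\frac{NdH^2}{\Delta}.$$

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose that*
$$0<\Delta\le cH,\qquad \iota_N\le c\min\{d,H\},\qquad R\le\frac{c\,d^2H^3}{\Delta^2\,\iota_N}.\tag{1}$$
*Then for every $(N,R)$-learner there is an MDP in $\mathfrak M(d,H,\Delta)$, with a fixed initial state $s_0$, on which*
$$\mathbb E\Big[V_1^\star(s_0)-\max_{\pi\text{ announced}}V_1^\pi(s_0)\Big]\ge\frac H{80}.$$
*In particular, $\mathbb E[\mathsf{Regret}(N)]\ge NH/80$. This holds even if a revisit may restart from any state at any step, whether or not it has been seen.*

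**Theorem 3.** *Let $d\ge2$, $H\ge4$ and $0<\Delta\le H/2$. For every $(N,R)$-learner that runs $N$ episodes, there is an MDP in $\mathfrak M(d,H,\Delta)$, with a fixed initial state, on which*
$$\mathbb E[\mathsf{Regret}(N)]\ge\frac N{160}\min\Big\{H,\frac{dH^2}{N+R}\Big\}.$$

We next describe the consequences of these theorems.

**A threshold in the revisit budget.** Assume the first two conditions in (1), and apply Theorem 1 with $\eta=\Delta$ and $\delta=1/(2N)$. For a universal constant $C$, the minimax expected regret with $R$ revisits is
$$\begin{cases}\Theta(NH),& R\le c\,d^2H^3/(\Delta^2\iota_N),\\[2pt] \text{between }\Omega(dH^2)\text{ and }O(dH^2\iota_N),& C\,d^2H^3\iota_N^2/\Delta^2\le R\le N.\end{cases}$$
The two regimes are separated by a factor $O(\iota_N^3)$ in the budget.

**Sample complexity and regret over paths.** Let $T^\star(\varepsilon)$ be the smallest sample budget with which a learner, running a fixed number $N$ of episodes, can guarantee $\mathbb E[\mathsf{Regret}(N)]/N\le\varepsilon$ throughout $\mathfrak M(d,H,\Delta)$.

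**Corollary 1.** *Suppose that $0<\Delta\le cH$, $\iota_1\le(c/3)\min\{d,H\}$ and $0<\varepsilon\le H/200$. Then*
$$T^\star(\varepsilon)=\widetilde\Theta\Big(\frac{dH^3}{\varepsilon}+\frac{d^2H^4}{\Delta^2}\Big).$$
*Moreover, Algorithm 1 with $\eta=\Delta$ has $\mathsf{Regret}_{\mathsf{path}}(K)=O(d^2H^4\iota^2/\Delta^2)$ for all $K$, with probability at least $1-\delta$. Every learner has worst-case expected regret over paths $\Omega(d^2H^4/(\Delta^2\iota_1))$ once $K\ge d^2H^3/\Delta^2$.*

**Margin conditions.** Suppose that, for some $\gamma,\Delta_0>0$,
$$P_h\big(\{s':\Delta_{h+1}(s')\le t\}\mid s,a\big)\le(t/\Delta_0)^\gamma\qquad\text{for all }t>0,\ (s,a)\text{ and }h<H.$$
This places no lower bound on $\Delta_{\mathsf{gap}}$. For any policy $\pi$, the Bellman equations give
$$Q_h^\star(s,a)-Q_h^\pi(s,a)=\sum_{j>h}\mathbb E^\pi\big[V_j^\star(s_j)-Q_j^\star(s_j,a_j)\mid s_h=s,\ a_h=a\big].$$
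If $\pi$ takes only $\eta$-good actions, the quantity inside each expectation is below $\eta$, and it vanishes unless $\Delta_j(s_j)<\eta$. Hence $\omega(\eta)\le H\eta(\eta/\Delta_0)^\gamma$.

Theorem 1(c) therefore applies with $\eta=\widetilde\Theta(\min\{\varepsilon,\Delta_0(H\sqrt d)^{-1/\gamma}\})$. For fixed $\gamma$ and $\varepsilon\le H$, it gives average regret $\varepsilon$ with
$$\widetilde O\Big(\frac{d^2H^4}{\varepsilon^2}+\frac{d^{2+1/\gamma}H^{4+2/\gamma}}{\Delta_0^2}\Big)\text{ samples.}$$

**Computation and memory.** It suffices to store $\Lambda_h^{-1}$, the vectors $\sum xY$ and the recursion stack. This takes $O(d^2H)$ memory and $O(d^2|\mathcal A|)$ time per action taken.

## 4 Additional related works

**Linear $Q^\star$ with a gap.** The closest work is Li et al. (2021), and we know of no published improvement of its bounds. Ke et al. (2026) still cite it as the result for this setting. The recursive form of Algorithm 1 comes from Du et al. (2020b), who treat deterministic transitions. Li et al. remarked that this approach might extend to stochastic transitions. Theorem 1 carries out such an extension and adds the regret guarantee.

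**Local access to a simulator.** When the Q-functions of all policies are linear, Yin et al. (2022) and Weisz et al. (2022) combine Monte Carlo rollouts with a coverage test. Ke et al. (2026) use a similar rule for switching between greedy and exploratory actions. Our coupling with an idealized algorithm follows the virtual algorithm technique of Yin et al. Mhammedi et al. (2024) analyze a recursive search for general function classes under a coverability assumption, which we do not make. Counting determinant doublings is due to Abbasi-Yadkori et al. (2011). Margin conditions on the action gap appear in Farahmand (2011) and Hu et al. (2021), where they yield faster rates.

**Lower bounds.** Each block of our hard instance adapts the leaking complete graph of Wang et al. (2021) and the geometrically shrinking values of Weisz et al. (2021). We gain a factor of $H$ through waiting states, as Domingues et al. (2021) do for tabular MDPs. The additional step is to quantify how little a revisit reveals. We do this through a list-decoding bound for adaptive queries (Lemma 4), whose proof uses the soft-covering idea of Wyner (1975) and Han and Verdú (1993). Theorem 3 uses the rare-point argument of Ehrenfeucht et al. (1989).

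## 5 Analysis

### 5.1 Main steps for proving Theorem 1

**Step 1: counting probes and alarms.** The following lemma is proved in Appendix A.1.

**Lemma 1.** *Whatever actions are taken in line 3 of $\mathtt{Rollout}$, every call terminates. At all times and for every $h$,*
$$\log\det\Lambda_h\le8d\iota,\qquad |\mathcal D_h|\le32d\iota/\tau^2.$$
*At most $12d\iota$ alarms are ever raised at step $h$.*

The number of revisits is $\sum_h|\mathcal D_h|\le32dH\iota/\tau^2=2^{13}d^2H^3\iota^2/\eta^2$. This proves part (a).

**Step 2: showing that greedy actions are good at covered states.** The next lemma is proved in Appendix A.2. Its hypothesis holds in both (b) and (c).

**Lemma 2.** *Suppose that $\omega(\eta)\le\eta/(24\sqrt{d\iota})$. With probability at least $1-\delta/2$, at all times, the greedy action is $\eta$-good at every covered pair $(s,h)$.*

**Step 3: charging the regret to alarms.** Let $X_n$ indicate that episode $n$ contains an alarm. Let $\rho_n$ be the conditional mean of $X_n$ given the earlier episodes and $s_1^{(n)}$. No list changes before the first alarm of an episode. Hence $\rho_n$ is the probability that $\pi^{(n)}$, started from $s_1^{(n)}$, meets a state that is uncovered at the start of the episode.

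Let $\tilde\pi$ agree with $\pi^{(n)}$ on covered states and act optimally elsewhere. On the event of Lemma 2, $\tilde\pi$ takes only $\eta$-good actions, so $V_1^{\tilde\pi}\ge\underline V_1$. The trajectories of the two policies can be coupled to agree until an uncovered state is met. Therefore
$$V_1^\star(s_1^{(n)})-V_1^{\pi^{(n)}}(s_1^{(n)})\le H\rho_n+\big(V_1^\star-\underline V_1\big)(s_1^{(n)}).\tag{2}$$
The last term is $0$ in case (b), and at most $\eta+\omega(\eta)\le2\eta$ in case (c).

**Step 4: summing over episodes.** The conditional mean of $e^{-X_n}$ is $1-(1-e^{-1})\rho_n\le e^{-\rho_n/2}$. Thus $\exp\big(\sum_{n\le N}(\rho_n/2-X_n)\big)$ is a nonnegative supermartingale. By its maximal inequality and Lemma 1, with probability at least $1-\delta/2$,
$$\sum_{n\le N}\rho_n\le2\sum_{n\le N}X_n+2\log\frac2\delta\le24dH\iota+2\iota\le26dH\iota\qquad\text{for all }N.$$
Summing (2) proves (b) and (c). ∎

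### 5.2 A template for the hard instances

Let $H_0=\lfloor H/2\rfloor$ and $G=H-H_0\ge H/2$. Both hard families have two absorbing states, $\oplus$ and $\ominus$. The reward is $1$ in state $\oplus$ at steps $h>H_0$, and $0$ everywhere else.

For $x\in[-1,1]$, the transition $\mathrm{Toss}(x)$ moves to $\oplus$ with probability $(1+x)/2$, and otherwise to $\ominus$. From any non-absorbing state and step for which we specify nothing, all actions lead to $\ominus$. In both families, every transition at a step $h\ge H_0$ ends in an absorbing state.

For $h\le H_0$ we can therefore write
$$Q_h^\star(s,a)=\tfrac G2\big(1+q_h(s,a)\big),$$
where $q_h(s,a)$ is the optimal expected sign of the final state.

**Lemma 3.** *Suppose that a family of such MDPs satisfies $q_h(s,a)=\alpha_h(s,a)+\langle\psi_h(s,a),\vartheta_h\rangle$ for $h\le H_0$, with $\psi_h(s,a),\vartheta_h\in\mathbb R^{d-1}$. Suppose that $\alpha_h$ and $\psi_h$ are common to the family, and that $|\alpha_h|\le1$, $\|\psi_h\|_2\le1$ and $\|\vartheta_h\|_2\le\sqrt{d-1}$. Then Assumption 1 holds with a feature map common to the family.*

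*Proof.* For $h\le H_0$, take $\varphi_h=\big((1+\alpha_h)/4,\ \psi_h/2\big)$ and $\theta_h^\star=(2G,\ G\vartheta_h)$. Then $\|\varphi_h\|_2\le1$ and $\|\theta_h^\star\|_2\le G\sqrt{d+3}\le2H\sqrt d$. For $h>H_0$, take $\theta_h^\star=(2G,0)$ and $\varphi_h(\oplus,a)=\big((H-h+1)/(2G),\ 0\big)$, and let all other features vanish. ∎

### 5.3 Main steps for proving Theorem 2

The instance consists of about $H/\iota_N$ blocks, each hiding one action. Short of guessing that action, a learner obtains information about it only in the last layer of its block. That layer is almost never reached without revisits, and order $d^2H^2/\Delta^2$ observations are needed there.

**Step 1: a codebook that is hard to decode.** Let $c_1=10^{-6}$. The following lemma is proved in Appendix A.3.

**Lemma 4.** *Let $p$ exceed a universal constant, let $0<\kappa\le1/8$, and let $n\le\min\{c_1p^2/\kappa^2,\ e^{c_1p}\}$ be a nonnegative integer. There are vectors $v_1,\dots,v_m\in\mathbb R^p$ such that the following hold, with $u_j=v_j/\|v_j\|_2^2$.*

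*(i) $1/2\le\|v_j\|_2\le2$ for all $j$, and $|\langle u_i,v_j\rangle|\le1/10$ for all $i\ne j$.*

*(ii) Let $z$ be uniform on $[m]$. A decoder knows the vectors and makes at most $n$ adaptive queries. Query $j\in[m]$ returns a fresh random sign with mean $\kappa\langle u_j,v_z\rangle$. If the decoder outputs a list of at most $e^{c_1p}$ indices, then the list contains $z$ with probability at most $1/4$.*

Choose
$$p=d-1,\quad \kappa=\frac{384\Delta}H,\quad n=\Big\lfloor\frac{c_1p^2}{\kappa^2}\Big\rfloor,\quad L=\lceil2\iota_N\rceil+1,\quad B=\Big\lfloor\frac{H_0-1}L\Big\rfloor.$$
For small $c$, condition (1) gives $\iota_N\ge\log(1/c)\ge1$, $\min\{d,H\}\ge1/c$ and $\kappa\le1/8$. It also gives $L\le4\iota_N$ and $B\ge H/(16\iota_N)$. Each of $n$, $N$ and $R$ is at most $e^{2\iota_N}$. Taking $c$ small enough, we obtain
$$2^{L-1}\ge e^{\iota_N}\ge\max\{16N,\ 1/\kappa\},\tag{3}$$
$$\max\{n,\ (N+R)(L+1)\}\le e^{6\iota_N}\le e^{c_1p},\tag{4}$$
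$$\frac R{n+1}\le\frac{R\kappa^2}{c_1p^2}\le\frac{4\cdot384^2\,c}{c_1}\cdot\frac H{\iota_N}\le\frac B4.\tag{5}$$

Take the vectors of Lemma 4 and put $u_0=0$. For $0\le i\le m$ and $j\in[m]$, let $w_{ij}=(1+5\langle u_i,v_j\rangle)/6$. Then
$$w_{jj}=1,\qquad w_{0j}=\tfrac16,\qquad \tfrac1{12}\le w_{ij}\le\tfrac14\quad(i\ne j).\tag{6}$$
Finally, let $\kappa_\ell=\max\{2^{1-\ell},\kappa\}$. We have $\kappa_1=1$ and $\kappa_\ell/\kappa_{\ell+1}\le2$, and (3) gives $\kappa_L=\kappa$.

**Step 2: constructing the MDPs.** The family is indexed by secrets $(z_1,\dots,z_B)\in[m]^B$. The action set is $[m]$. The states are $s_0$, $\oplus$, $\ominus$ and the pairs $(b,i)$ with $b\in[B]$ and $0\le i\le m$.

*Layer* $\ell\in[L]$ of *block* $b$ consists of the states $(b,i)$ at step $1+(b-1)L+\ell$. Different blocks occupy disjoint steps, all at most $H_0$.

At step $1$, every action moves $s_0$ to $(b,0)$ with $b$ uniform on $[B]$. Regardless of the actions, the state then stays at $(b,0)$ until layer $1$ of block $b$. We call this state and step the *entry* of the block.

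In layer $\ell$ of block $b$, write $z=z_b$. Action $j$ in state $(b,i)$ has the following effect.

- (R1) If $j=i$, perform $\mathrm{Toss}(7\kappa_\ell/96)$.
- (R2) If $j\ne i$ and $\ell=L$, perform $\mathrm{Toss}(\kappa w_{ij}w_{jz})$.
- (R3) If $j\notin\{i,z\}$ and $\ell<L$, move to $(b,j)$ with probability $w_{ij}\kappa_\ell/\kappa_{\ell+1}\le1/2$. Otherwise perform $\mathrm{Toss}(0)$.
- (R4) If $j=z\ne i$ and $\ell<L$, perform $\mathrm{Toss}(\kappa_\ell w_{iz})$.

**Step 3: verifying realizability and the gap.** We claim that in layer $\ell$ of block $b$,
$$q\big((b,i),j\big)=\begin{cases}\kappa_\ell\,w_{ij}w_{jz},&j\ne i,\\ 7\kappa_\ell/96,&j=i.\end{cases}\tag{7}$$
First note what (6) and (7) imply within one layer.

- If $i\ne z$, action $z$ has value $\kappa_\ell w_{iz}\ge8\kappa_\ell/96$. Action $i$, if $i\ge1$, has value $7\kappa_\ell/96$. All other actions have value at most $6\kappa_\ell/96$.
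- If $i=z$, action $z$ has value $7\kappa_\ell/96$. All other actions have value at most $6\kappa_\ell/96$.

So $z$ is optimal by a margin of at least $\kappa_\ell/96$, and the optimal value of $(b,i)$ is $\kappa_\ell w_{iz}$ whenever $i\ne z$.

We prove (7) by backward induction on $\ell$. It is immediate under (R1) and (R2), and it holds under (R4) because $w_{zz}=1$. Under (R3) we have $j\ne z$, so the induction hypothesis gives the value
$$w_{ij}\frac{\kappa_\ell}{\kappa_{\ell+1}}\cdot\kappa_{\ell+1}w_{jz}=\kappa_\ell w_{ij}w_{jz}.$$

For $j\ne i$, the value in (7) equals
$$\tfrac16\kappa_\ell w_{ij}+\big\langle\tfrac56\kappa_\ell w_{ij}u_j,\ v_z\big\rangle.$$
Every entry has optimal value $w_{0z}=1/6$, whatever the secret. Hence $q=1/6$ at the initial state and at the waiting states. At all remaining states outside the blocks, $q$ is a known constant $\pm1$. Lemma 3 therefore applies, with $\vartheta_h=v_{z_b}$ on the steps of block $b$ and $\vartheta_h=0$ on other steps.

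Outside the blocks all actions are optimal. Inside them the gap is at least $(G/2)(\kappa/96)\ge\Delta$. Thus every member of the family lies in $\mathfrak M(d,H,\Delta)$.

A wrong action at an entry loses at least $\frac G2\cdot\frac16\cdot\frac34\ge\frac H{32}$. Consequently, every policy $\pi$ satisfies
$$V_1^\star(s_0)-V_1^\pi(s_0)\ge\frac H{32B}\,\big|\{b:\pi\text{ does not take }z_b\text{ at the entry of block }b\}\big|.\tag{8}$$

**Step 4: reducing one block to decoding.** Draw the secrets independently and uniformly. Call block $b$ *solved* if some announced policy takes $z_b$ at its entry. Call it *heavy* if the learner takes more than $n$ actions in its last layer. We claim that
$$\mathbb P(b\text{ is solved and not heavy})\le1/4.\tag{9}$$

To prove this, we build a decoder for $z=z_b$. It draws the other secrets itself and runs the learner in a simulated environment.

- Transitions outside block $b$, and rule (R1), are simulated exactly.
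- In layers $\ell<L$ of block $b$, the decoder applies (R3) to every action $j\ne i$.
- For (R2), it queries $j$, receives a sign $y$, and performs $\mathrm{Toss}\big(w_{ij}(\kappa+5y)/6\big)$. Averaged over $y$, this is exactly $\mathrm{Toss}(\kappa w_{ij}w_{jz})$.

The decoder stops when the learner finishes, when the learner would exceed one of its budgets, or when an $(n+1)$-th query would be needed. It lists every action chosen in block $b$, together with the entry action of every announced policy. The list has at most $(N+R)(L+1)\le e^{c_1p}$ elements, by (4).

The true and simulated runs can be coupled to agree until the decoder stops or $z$ is first chosen in block $b$. Suppose that $b$ is solved and not heavy in the true run. Then the decoder does not stop prematurely while the runs agree. If $z$ is ever chosen in block $b$, it enters the list at the first such time. Otherwise the runs agree throughout, and $z$ enters the list through an announced policy. Lemma 4(ii) now gives (9).

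**Step 5: showing that few blocks are heavy.** The first path of an episode reaches a last layer with probability at most $2^{-(L-1)}$, whatever actions it takes. By (3), with probability at least $15/16$, no first path does so.

Every path takes at most one action in a last layer, wherever it starts. On the event just described, there are thus at most $R$ such actions in total. By (5), at most $B/4$ blocks are then heavy. The expected number of heavy blocks is therefore at most $B/4+B/16$.

Together with (9), this shows that the expected number of solved blocks is at most $9B/16$. Every announced policy errs at the entry of every unsolved block. By (8),
$$\mathbb E\Big[V_1^\star(s_0)-\max_{\pi\text{ announced}}V_1^\pi(s_0)\Big]\ge\frac H{32}\cdot\frac7{16}\ge\frac H{80}.$$
This is an average over the secrets, so the bound holds for some fixed choice of them. The argument never required a revisited state to have been seen before. ∎

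### 5.4 Proof of Theorem 3

Use the template with actions $\{-1,1\}$. Besides $s_0$, $\oplus$ and $\ominus$, there is a *test state* $(h,k)$ for each $2\le h\le H_0$ and $k\in[d-1]$. The number of test states is $D=(d-1)(H_0-1)\ge dH/10$. Let
$$\rho=\min\Big\{\frac1D,\ \frac1{2(N+R)}\Big\}.$$
At step $1$, every action moves $s_0$ to each test state with probability $\rho$, and to $\oplus$ with the remaining probability. Test state $(h,k)$ stays in place until step $h$. At that step, action $a$ performs $\mathrm{Toss}(a\sigma_{h,k})$, where $\sigma_{h,k}\in\{-1,1\}$ is hidden.

Thus $q_h((h,k),a)=\langle ae_k,\sigma_h\rangle$, where $e_k$ is the $k$-th basis vector and $\|\sigma_h\|_2=\sqrt{d-1}$. Everywhere else, $q$ is a constant $\pm1$ that depends on neither $\sigma$ nor the action. Lemma 3 applies, and the gap is $G\ge\Delta$. A policy loses $G\rho$ for each test state at which it takes the wrong action.

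Draw the hidden signs independently and uniformly. The learner makes at most $N+R$ transitions out of $s_0$. So a given test state is never visited with probability at least $1-(N+R)\rho\ge1/2$. The likelihood of a history that avoids this state does not depend on its sign. Hence each $\pi^{(n)}$ errs there with probability at least $1/4$, and
$$\frac{\mathbb E[\mathsf{Regret}(N)]}N\ge\frac{G\rho D}4\ge\frac H8\min\Big\{1,\frac{dH}{20(N+R)}\Big\}\ge\frac1{160}\min\Big\{H,\frac{dH^2}{N+R}\Big\}.$$
The bound then holds for some fixed $\sigma$. ∎

### 5.5 Proof of Corollary 1

**Upper bounds.** Use Theorem 1 with $\eta=\Delta$, $\delta=\varepsilon/(2H)$ and $N=\lceil52dH^2\iota/\varepsilon\rceil$. The expected average regret is at most $\varepsilon/2+\delta H=\varepsilon$, and
$$T\le HK\le HN+2^{13}d^2H^4\iota^2/\Delta^2.$$
For the regret over paths, the first paths of the episodes contribute $\mathsf{Regret}(N)$, and each revisit contributes at most $H$. Parts (a) and (b) of Theorem 1 give the stated bound.

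**Lower bounds.** Let $K_0=\lfloor c\,d^2H^3/(3\Delta^2\iota_1)\rfloor$. Then $1\le K_0\le e^{2\iota_1}$, so $\iota_{K_0}\le3\iota_1$. Theorem 2 therefore applies to $(K_0,K_0)$-learners. Stopping any learner after $K_0$ paths shows that its worst-case expected regret over paths is at least $K_0H/80$.

Now take a learner that attains average regret $\varepsilon$ with at most $T$ samples. In both hard families, a path started after step $H_0$ has a known outcome and can be omitted. Every other path costs at least $H/2$ samples. We may therefore assume that there are at most $2T/H$ paths.

Since $\varepsilon<H/80$, Theorem 2 forces $2T/H>K_0$. Since $\varepsilon<H/160$, Theorem 3 forces $T\ge dH^3/(320\varepsilon)$. ∎

## 6 Discussion

For MDPs with linear $Q^\star$ and gap $\Delta$, about $d^2H^3/\Delta^2$ revisits separate linear regret from constant regret. Above this threshold the minimax regret is $\widetilde\Theta(dH^2)$, and raising the budget as far as $N$ improves it by at most a logarithmic factor.

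The results have several limits. The upper and lower bounds differ by logarithmic factors. Like the construction of Wang et al. (2021), the instance behind Theorem 2 has exponentially many actions, so it says nothing about small action sets. The $H^4$ term in the sample complexity lower bound uses the rule that every path runs to step $H$. For a simulator that charges for single transitions, Theorem 2 gives $\widetilde\Omega(d^2H^3/\Delta^2)$ instead. Finally, Theorem 1(b) requires a lower bound on the gap as input, as LinQ-LSVI-UCB does.

## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Fix $h$ and let $k=|\mathcal D_h|$. A probe at step $h$ makes recursive calls only at later steps, so $\Lambda_h$ does not change while it runs. When its feature $x$ is appended, $\det\Lambda_h$ is multiplied by
$$1+\|x\|^2_{\Lambda_h^{-1}}>1+\tau^2/2\ge e^{\tau^2/4}.$$
Since $\operatorname{tr}\Lambda_h\le d+k$, it follows that
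$$\frac{k\tau^2}4\le\log\det\Lambda_h\le d\log\Big(1+\frac kd\Big)\le d\sqrt{\frac kd}.\tag{10}$$
Hence $k/d\le16/\tau^4$.

The definitions give $e^\iota\ge16$ and $1/\tau\le\sqrt\iota\,e^\iota\le e^{5\iota/4}$. So $1+k/d\le17e^{5\iota}\le e^{8\iota}$. Substituting in (10) yields $\log\det\Lambda_h\le8d\iota$ and $k\le32d\iota/\tau^2$. Termination follows by backward induction on $h$.

Now consider an alarm at $(s,h)$. Let $\Lambda$ and $\Lambda'$ be the values of $\Lambda_h$ at its start and its end. The feature $x$ of its first probe satisfies $\|x\|^2_{\Lambda^{-1}}>\tau^2$ and $\|x\|^2_{(\Lambda')^{-1}}\le\tau^2/2$. Therefore $\Lambda'\not\preceq2\Lambda$.

The matrix $\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$ thus has an eigenvalue above $2$, and all its eigenvalues are at least $1$. It follows that $\det\Lambda'>2\det\Lambda$. The number of alarms at step $h$ is at most $8d\iota/\log2\le12d\iota$. ∎

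### A.2 Proof of Lemma 2

**Step 1: an idealized algorithm.** Modify line 3 of $\mathtt{Rollout}$ so that it takes an optimal action whenever the greedy action is not $\eta$-good. Lemma 1 applies to this idealized algorithm too.

A call to the idealized $\mathtt{Rollout}(h,s)$ returns a number in $[0,H-h+1]$. We claim that its conditional mean, given the history at the time of the call, lies in $[\underline V_h(s),V_h^\star(s)]$.

This is trivial for $h=H+1$. For $h\le H$, condition on the history up to the choice of $a$ in line 3. The next state is a fresh draw from $P_h(\cdot\mid s,a)$. By backward induction, the conditional mean of the return lies in $[\underline Q_h(s,a),Q_h^\star(s,a)]$. This interval is contained in $[\underline V_h(s),V_h^\star(s)]$ because $a$ is $\eta$-good. Averaging proves the claim.

**Step 2: the regression error.** Fix $h$, and let $(x_i,Y_i)$ be the pair produced by the $i$-th probe at step $h$. Let $\mathcal F_{i-1}$ be the history up to the choice of that probe's action. Probes at the same step do not overlap, so $Y_i$ is $\mathcal F_i$-measurable. By Step 1 and Assumption 1,
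$$Y_i=\langle x_i,\theta_h^\star\rangle-\beta_i+\xi_i,\qquad 0\le\beta_i\le\omega(\eta),\qquad \mathbb E[\xi_i\mid\mathcal F_{i-1}]=0.$$
If there is no $i$-th probe, set $x_i=0$ and $\xi_i=0$. Since $Y_i\in[0,H]$, the noise $\xi_i$ is conditionally $(H/2)$-sub-Gaussian.

Apply Lemma 5 with failure probability $\delta/(2H)$ for each $h$, and use Lemma 1. With probability at least $1-\delta/2$, at all times and steps,
$$\Big\|\sum_ix_i\xi_i\Big\|^2_{\Lambda_h^{-1}}\le\frac{H^2}4(8d\iota+2\iota)\le4H^2d\iota.\tag{11}$$
Because $\sum_ix_ix_i^\top\preceq\Lambda_h$, we also have
$$\Big\|\sum_ix_i\beta_i\Big\|_{\Lambda_h^{-1}}\le\Big(\sum_i\beta_i^2\Big)^{1/2}\le\frac{\omega(\eta)\sqrt{32d\iota}}\tau.$$
Finally, $\|\theta_h^\star\|_{\Lambda_h^{-1}}\le2H\sqrt d$, and
$$\theta_h-\theta_h^\star=\Lambda_h^{-1}\Big(\sum_ix_i\xi_i-\sum_ix_i\beta_i-\theta_h^\star\Big).$$
For every covered $(s,h)$ and every action $a$, the Cauchy–Schwarz inequality now gives
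$$\big|\langle\varphi_h(s,a),\theta_h\rangle-Q_h^\star(s,a)\big|\le4\tau H\sqrt{d\iota}+\omega(\eta)\sqrt{32d\iota}\le\frac\eta4+\frac{\sqrt{32}}{24}\,\eta<\frac\eta2.$$
So on the event (11), the greedy action is $\eta$-good at every covered state.

**Step 3: returning to Algorithm 1.** Line 3 is executed only at covered states. On the event (11), the idealized algorithm therefore never replaces an action. Driven by the same randomness, the two algorithms coincide on this event. ∎

### A.3 Proof of Lemma 4

Let $M=e^{p/10^4}$ and $m=\lceil M^5\rceil$. Both $n$ and the list size are at most $M$.

Let $\mu$ be the Gaussian law $\mathcal N(0,I/p)$ conditioned on $\|\theta\|_2\le2$. By Markov's inequality, the density of $\mu$ is at most $4/3$ times the Gaussian density. Draw $v_1,\dots,v_m$ independently from $\mu$. Set $u_j=v_j/\max\{\|v_j\|_2^2,1/4\}$. Then $\|u_j\|_2\le2$ always, and this definition agrees with the lemma's whenever (i) holds.

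**Step 1: near-orthogonality.** Let $\zeta\sim\mathcal N(0,I/p)$ and $\|u\|_2\le2$. Standard Chernoff bounds give
$$\mathbb P(\|\zeta\|_2<1/2)\le e^{-p/4},\qquad \mathbb P(|\langle u,\zeta\rangle|>1/10)\le2e^{-p/800}.$$
So (i) fails with probability at most $\frac43\big(me^{-p/4}+2m^2e^{-p/800}\big)$. Since $m\le2e^{p/2000}$, this tends to $0$ as $p\to\infty$.

**Step 2: the codebook imitates $\mu$ on every transcript.** A *transcript* is a sequence $t=((j_k,y_k))_{k\le n}\in([m]\times\{-1,1\})^n$. For $\|\theta\|_2\le2$, define
$$\lambda_t(\theta)=\prod_{k\le n}\frac{1+\kappa y_k\langle u_{j_k},\theta\rangle}2,\qquad \bar\lambda_t=\int\lambda_t\,d\mu,\qquad f_t=\frac{\lambda_t}{\bar\lambda_t},\qquad g_t=f_t\,\mathbf 1\{f_t\le M\}.$$
All factors are positive, because $|\kappa\langle u_j,\theta\rangle|\le1/2$. We show that, with probability tending to $1$,
$$\frac1m\sum_{z=1}^mg_t(v_z)\ge\int g_t\,d\mu-\frac1{50}\qquad\text{for all transcripts }t.\tag{12}$$

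Fix $t$, and condition on the at most $n$ vectors whose indices occur in $t$. This determines $g_t$, which takes values in $[0,M]$ and has integral at most $1$. At least $m-n\ge m/2$ other vectors remain, and they are independent with law $\mu$.

By Hoeffding's inequality, the average of $g_t$ over these vectors is at least $\int g_t\,d\mu-1/100$, except with probability $\exp(-10^{-4}M^3)$. Passing to the average over all $m$ vectors loses at most $n/m\le1/100$.

There are at most $(2m)^M$ transcripts, and $(2m)^M\exp(-10^{-4}M^3)\to0$. For large $p$ we can therefore fix vectors that satisfy both (i) and (12).

**Step 3: a continuous secret leaks little information.** Fix a decoder. By averaging over its randomness and padding its queries, we may assume that it is deterministic and makes exactly $n$ queries. Let $\mathcal T$ be the set of transcripts it can produce.

Run it in an auxiliary experiment in which $v_z$ is replaced by a fresh $\theta\sim\mu$. Given $\theta$, a transcript $t\in\mathcal T$ has probability $\lambda_t(\theta)$. Hence $\sum_{t\in\mathcal T}\bar\lambda_t=1$, and $\mathbb E\log f_t(\theta)$ is the mutual information between $\theta$ and $t$.

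After any number of answers, the posterior density of $\theta$ is proportional to $e^{-p\|\theta\|_2^2/2}$ times a log-concave function. That function is the indicator of a ball multiplied by positive affine factors. By Lemma 6, the posterior variance of $\langle u_j,\theta\rangle$ is at most $4/p$ for every $j$.

The Kullback–Leibler divergence between random signs with means $x$ and $\bar x$ is at most their $\chi^2$-divergence, which equals $(x-\bar x)^2/(1-\bar x^2)$. Here $|\bar x|\le1/2$. The chain rule for mutual information thus gives
$$\mathbb E\log f_t(\theta)\le n\cdot\frac43\kappa^2\cdot\frac4p\le6c_1p.$$
Since $x\log(1/x)\le1$ on $(0,1]$, the negative part of $\log f_t(\theta)$ has mean at most $1$. Markov's inequality, applied to the positive part, gives
$$\mathbb P\big(f_t(\theta)>M\big)\le\frac{6c_1p+1}{p/10^4}\le\frac1{10}$$
for large $p$. Equivalently,
$$\sum_{t\in\mathcal T}\bar\lambda_t\int g_t\,d\mu\ge\frac9{10}.\tag{13}$$

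**Step 4: returning to the codebook.** In the true experiment, the pair $(z,t)$ has probability $\bar\lambda_tf_t(v_z)/m$. By (12) and (13),
$$\mathbb P\big(f_t(v_z)\le M\big)=\sum_{t\in\mathcal T}\frac{\bar\lambda_t}m\sum_{z=1}^mg_t(v_z)\ge0.88.$$
Let $\mathcal L(t)$ be the decoder's list. Then
$$\mathbb P\big(z\in\mathcal L(t),\ f_t(v_z)\le M\big)=\sum_{t\in\mathcal T}\frac{\bar\lambda_t}m\sum_{z\in\mathcal L(t)}g_t(v_z)\le\frac{M^2}m\le M^{-3}.$$
The list therefore contains $z$ with probability at most $0.12+M^{-3}\le1/4$. ∎

### A.4 Auxiliary lemmas

**Lemma 5** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $x_i\in\mathbb R^d$ be $\mathcal F_{i-1}$-measurable. Let $\xi_i$ be $\mathcal F_i$-measurable and conditionally $\sigma$-sub-Gaussian given $\mathcal F_{i-1}$. Put $\Lambda^{(k)}=I+\sum_{i\le k}x_ix_i^\top$. With probability at least $1-\delta'$, for all $k\ge0$,*
$$\Big\|\sum_{i\le k}x_i\xi_i\Big\|^2_{(\Lambda^{(k)})^{-1}}\le\sigma^2\Big(\log\det\Lambda^{(k)}+2\log\frac1{\delta'}\Big).$$

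**Lemma 6** (Brascamp and Lieb, 1976, Theorem 5.1). *Suppose that $\theta\in\mathbb R^p$ has density proportional to $e^{-p\|\theta\|_2^2/2}F(\theta)$, where $F\ge0$ is log-concave. Then $\operatorname{Var}\langle u,\theta\rangle\le\|u\|_2^2/p$ for every $u\in\mathbb R^p$.*
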